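# Bottlenecks and a $t^{-2}$ lower bound in the relaxational dynamics of finite size anharmonic spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spherical Sherrington–Kirkpatrick model with $N$ spins, the disorder averaged excess energy of gradient descent ends its decay as $t^{-3}$. We show that this law fails for every other interacting Gaussian spherical model that is sufficiently smooth. For every $N\ge2$ and every such mixture that is neither purely linear nor purely quadratic, the energy still to be dissipated from a uniformly random start has mean at least $c\,t^{-2}$ at long times, with $c$ depending on $N$ and on the model. This covers all pure $p$-spin models with $p\ge3$. We prove that the exponent is sharp in two settings: up to constants for finite mixtures, if the descent is stopped at a gradient tolerance of order $t^{-2}$; and up to logarithms, without stopping, for mixtures whose coefficients decay no faster than a power. For the Sherrington–Kirkpatrick model with large $N$ in a Gaussian field of strength $h\le h_0N^{-1/6}$, we prove the lower bound $c\,hN^{5/6}t^{-2}$ for all $t\ge\sqrt N/h$, with absolute constants.

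## 1 Introduction

Mean-field disordered models are usually solved at infinite size, but they are simulated and applied at finite size. A disorder average taken at long times is then carried by a few exceptionally slow samples. To know how it decays, one has to know what makes a sample slow.

For the spherical Sherrington–Kirkpatrick (SK) model the answer is a small gap $g$ between the two largest eigenvalues of the coupling matrix. At infinite size the excess energy decays as $3/(8t)$ [2]. Fyodorov, Perret and Schehr [3] found that small gaps turn this into $N^{4/3}t^{-3}$ for $t\gg N^{2/3}$. Barbier, de Freitas Pimenta, Cugliandolo and Stariolo [1] confirmed that law numerically. They also showed that, in an average over $\mathcal N$ samples, the smallest gap ends it on the time scale $N^{2/3}\mathcal N^{1/2}$.

Whether the finite size picture extends to $p>2$ was left open in [3]. The studies of these models closest to the question concern the opposite order of limits [6] or measure halting times numerically [7]. A magnetic field makes the infinite SK system relax exponentially [4] and removes stationary points at finite size [5], so one might expect it to accelerate the averaged decay.

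We show that any such change of the model makes the last algebraic regime slower. Our results are the following.

- At fixed $N$, every smooth mixture other than the purely linear and purely quadratic ones has averaged excess energy at least $c\,t^{-2}$ (Theorem 1).
- A matching upper bound holds for finite mixtures with a stopping rule (Theorem 2). It holds up to logarithms and without stopping for mixtures with power-law coefficients (Theorem 3).
- For the SK model at large $N$ in a field $h\le h_0N^{-1/6}$, the lower bound is $c\,hN^{5/6}t^{-2}$. It overtakes $N^{4/3}t^{-3}$ at times of order $\sqrt N/h$ (Theorem 4).

The slow samples are those in which a minimum and a saddle have just merged and disappeared. The motion there resembles $\dot u=\mu+u^2$. It lasts a time of order $\mu^{-1/2}$, and $0<\mu<t^{-2}$ has probability of order $t^{-2}$. A gap $g<1/t$ in the SK model has the same order of probability, but it holds back an energy of only $1/t$. A bottleneck holds back an energy that does not vanish as $t$ grows.

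The passage time $\mu^{-1/2}$ is classical [8], and inflection points have been invoked to explain gradient descent in structural glasses [9]. Our upper bounds use Yomdin's approach to near-critical values [10] and a quantitative form of Smale's local perturbations [11]. The two-mode system in Sec. 4 is that of Stoner and Wohlfarth [12].

Section 2 defines the models. Section 3 treats fixed size, Sec. 4 the SK model in a field, and Sec. 5 finite samplings. Section 6 says what remains open. A random matrix estimate is proved in App. A.

## 2 The model

Let $N\ge2$ and $n=N-1$. We write the spin vector as $\vec S=\sqrt N\,x$, with $x$ on the unit sphere $\mathbb S\subset\mathbb R^N$. The energy density $U(x)=H[\sqrt N x]/N$ is the centred Gaussian field with

$$\mathbb E\,U(x)U(y)=\frac{\xi(x\cdot y)}N,\qquad \xi(q)=\sum_{p\ge1}\gamma_p^2q^p,\qquad \sum_p p^{10}\gamma_p^2<\infty. \tag{1}$$

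The last condition is assumed throughout. It makes $U$ almost surely $C^4$, and its $C^4$ norm has Gaussian tails. The SK model in a field is

$$U(x)=-\tfrac12\,x\cdot \mathbf Jx-b\cdot x,\qquad \xi(q)=\tfrac12q^2+h^2q. \tag{2}$$

Here $\mathbf J$ is a GOE matrix with $\mathbb EJ_{ij}^2=(1+\delta_{ij})/N$, and the $b_i$ are independent Gaussians of variance $h^2/N$.

We call the model **anharmonic** if $\xi$ is neither a multiple of $q$ nor a multiple of $q^2$. In that case $\xi''(1)>0$, and in the expansion $\xi(\cos s)=\sum_{k\ge0}c_k\cos ks$ at least two of the non-negative numbers $c_1,c_2,\dots$ are positive.

The dynamics are

$$\dot x=-\nabla U(x),$$

where all derivatives are taken on the sphere. The initial state is uniform on $\mathbb S$ and independent of $U$. Averages are over both. The letters $c,C$ denote positive constants that may change from line to line. In Secs. 2 and 3 they depend on $N$ and $\xi$.

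### 2.1 The excess energy

With $e(t)=U(x(t))$, set

$$\Delta e(t)=e(t)-e(\infty)=\int_t^\infty|\dot x|^2\,ds .$$

The SK model without field almost surely reaches its ground state, so this is the excess energy of [1,3]. In general the excess over the ground state is at least $\Delta e$, and our lower bounds apply to it too.

For comparison we recall why the SK decay is $O(t^{-3})$. Order the eigenvalues as $\lambda_1>\lambda_2>\cdots$ and put $g_k=\lambda_1-\lambda_k$. The explicit solution gives

$$\Delta e(t)\le\tfrac12\sum_{k\ge2}g_k\min\{1,\,Z_k^2\,\mathrm e^{-2g_kt}\},$$

where $Z_k=x_k(0)/x_1(0)$ is a Cauchy variable. Hence $\mathbb E\Delta e(t)\le\sum_k\mathbb E\,g_k\mathrm e^{-g_kt}\le Ct^{-3}$, because $\mathbb P(g_2\le u)\le Cu^2$.

Numerical descents are usually stopped when the gradient reaches a tolerance $\delta>0$, as in [7]. We therefore also define

$$\tau_\delta=\inf\{s:|\nabla U(x(s))|\le\delta\},\qquad \Delta_\delta e(t)=\big(e(t)-e(\tau_\delta)\big)\mathbf 1_{\{\tau_\delta>t\}}\le\Delta e(t).$$

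### 2.2 Local fluctuations of the landscape

**Lemma 1.** *Let the model be anharmonic.*

*(i) For any $x\in\mathbb S$ and unit tangent vector $v$, the Gaussian vector $(\nabla U(x),\nabla^2U(x),\nabla^3U(x)[v,v,v])$ is non-degenerate, the Hessian being regarded as a symmetric matrix.*

*(ii) There is $r_0>0$ such that, if $x$ and $y$ are at distance $r\le r_0$, then for all $\delta,\eta>0$*

$$\mathbb P\big(|\nabla U(x)|\le\delta,\ |\nabla U(y)|\le\delta,\ |U(x)-U(y)|\le\eta\big)\le C\delta^n\min\{1,\delta/r\}^n\min\{1,\eta/r^3\}. \tag{3}$$

*Proof.* Let $v_2,\dots,v_n$ be an orthonormal basis of $\{x,v\}^\perp$. Along the circle $x_s=x\cos s+v\sin s$, put $f(s)=U(x_s)$ and $f_j(s)=v_j\cdot\nabla U(x_s)$. These are independent stationary processes with covariances $\xi(\cos s)/N$ and $\xi'(\cos s)/N$.

At $s=0$, the variables $f_j$ and $f_j'$ are independent, with variances $\xi'(1)/N$ and $\xi''(1)/N$. The variable $f''$ has positive variance and is independent of $(f',f''')$. The last pair is non-degenerate, since anharmonicity gives the strict inequality

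$$\Big(\sum c_kk^4\Big)^2<\sum c_kk^2\,\sum c_kk^6 .$$

The full Hessian is independent of the odd derivatives, by the reflection symmetry about $x$. Its covariance is

$$N\,\mathbb E\,\nabla^2_{ij}U\,\nabla^2_{kl}U=\xi''(1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+(\xi'(1)+\xi''(1))\delta_{ij}\delta_{kl},$$

which is non-degenerate. This proves (i).

For (ii), take $y=x_r$ and consider

$$f'(0),\quad \frac{f'(r)-f'(0)}r,\quad f_j(0),\quad \frac{f_j(r)-f_j(0)}r,\quad \frac{f(r)-f(0)-\frac r2(f'(0)+f'(r))}{r^3}.$$

As $r\to0$ this vector converges in $L^2$ to $(f',f'',f_j,f_j',-f'''/12)$. So for $r\le r_0$ the conditional variance of each coordinate, given the others, is bounded below. The event in (3) confines $n$ coordinates to intervals of length $2\delta$ and $n$ others to intervals of length $4\delta/r$. Given these, it confines the last one to an interval of length $2\eta/r^3$. ∎

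## 3 Relaxation at fixed size

### 3.1 The bottleneck time-scale

**Theorem 1.** *For every anharmonic model and every $N\ge2$ there are $c,t_0>0$ such that, for $t\ge t_0$ and $0<\delta\le10^{-3}t^{-2}$,*

$$\mathbb P\big(\Delta_\delta e(t)\ge c\big)\ge c\,t^{-2}.$$

*In particular $\mathbb E\Delta e(t)\ge\mathbb E\Delta_\delta e(t)\ge c^2t^{-2}$.*

Thus the time needed to come within a small fixed distance of the final energy has infinite second moment.

*Proof.* Fix $x_*\in\mathbb S$ and a unit tangent vector $v$. Put $\zeta=-v\cdot\nabla U(x_*)$ and $G=\mathbb E[\zeta U]/\mathbb E\zeta^2$. Then $U=\tilde U+\zeta G$ with $\tilde U$ independent of $\zeta$. Moreover $\nabla G(x_*)=-v$ and $\nabla^2G(x_*)=0$.

The support of $\tilde U$ in $C^4$ is a linear space. By Lemma 1(i) it contains a function $U_*$ with

$$\nabla U_*(x_*)=0,\qquad \nabla^2U_*(x_*)=I-vv^{T},\qquad \nabla^3U_*(x_*)[v,v,v]=-2 .$$

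At $\tilde U=U_*$, the map $(x,\zeta)\mapsto(\nabla U(x),\det\nabla^2U(x))$ vanishes at $(x_*,0)$ and has invertible derivative there. Indeed, displacements orthogonal to $v$ control the transverse gradient, $\zeta$ controls its $v$ component, and displacement along $v$ changes only the determinant, at rate $-2$.

By the implicit function theorem, for $\tilde U$ in a $C^4$ neighbourhood $\mathcal U$ of $U_*$ there are $\zeta_0$ near $0$ and $y$ near $x_*$ such that $y$ is a degenerate stationary point of $\tilde U+\zeta_0G$. Both depend continuously on $\tilde U$. Every such neighbourhood has positive probability.

Write $\zeta=\zeta_0+\mu$ with $0<\mu\le1$. Take normal coordinates $(u,w)$ at $y$, with the $u$ axis along the kernel of the Hessian and oriented like $v$. For $N=2$ there is no $w$. If $\mathcal U$ is small, Taylor's formula gives

$$\dot u=\alpha\mu+\beta u^2+O\big((|u|+|w|)(\mu+u^2+|w|)\big),\qquad \dot w=-Bw+O(\mu+u^2+|w|^2),$$

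uniformly on $\mathcal U$, with $\alpha,\beta\in[\frac34,\frac54]$ and $B\ge\frac34I$.

Put $W=\mu+u^2$ and $\mathcal R=\{|u|\le\rho,\ |w|\le KW\}$. Choose $K$ large, then $\rho$ small, and suppose $\mu\le\rho^2/4$. In $\mathcal R$ we have

$$W/2\le\dot u\le2W,\qquad |\dot x|^2\ge\dot u^2/2 .$$

Where $|w|=KW$ we have $\frac d{dt}|w|\le-KW/2$, whereas $|\frac d{dt}KW|\le4\rho KW$. A trajectory in $\mathcal R$ therefore moves to the right and leaves only through $u=\rho$.

With probability at least $c$, the initial state lies in $\mathcal R\cap\{u\le-\rho/2\}$. The time it takes to reach $u=0$ is then at least

$$\int_0^{\rho/2}\frac{du}{2(\mu+u^2)}\ge\frac1{4\sqrt\mu}.$$

Between $u=0$ and $u=\rho$ it dissipates at least $\frac12\int_0^\rho\dot u\,du\ge\rho^3/12$. Throughout, $|\nabla U|\ge\mu/4$.

Consequently $\Delta_\delta e(t)\ge\rho^3/12$ whenever $\frac1{64}t^{-2}\le\mu\le\frac1{32}t^{-2}$. Given $\tilde U\in\mathcal U$, this interval has probability at least $ct^{-2}$. ∎

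### 3.2 The descent with a stopping rule

A landscape can be slow in many other ways, for example through cusps or several flat directions. The next result bounds all of them together.

**Theorem 2.** *Let $\xi$ be an anharmonic polynomial and $N\ge2$. For all $t,\delta>0$,*

$$\mathbb P(\tau_\delta>t)+\mathbb E\Delta_\delta e(t)\le\frac C{t^2}\,\ln^4\!\Big(2+\frac1{\delta t^2}\Big). \tag{4}$$

*In particular, if $\delta=\kappa t^{-2}$ with fixed $0<\kappa\le10^{-3}$, both terms on the left are of exact order $t^{-2}$ as $t\to\infty$.*

We use the following fact [10, Ch. 4]. Let $A$ be a semialgebraic set defined by a bounded number of polynomials of bounded degree, and let $B$ be a ball of radius $r$. Then $A\cap B$ has at most $C$ connected components, and two points of one component are joined within it by a curve of length at most $Cr$.

Applied to $A_\delta=\{x\in\mathbb S:|\nabla U(x)|\le\delta\}$, this gives:

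$$U(A_\delta\cap B)\ \text{is a union of at most } C \text{ intervals, each of length at most } C\delta r. \tag{5}$$

*Proof.* The field $U$ is a standard Gaussian vector in a finite-dimensional Euclidean space of polynomials. Its dimension is at least $3$ by Lemma 1. Write $\|U\|$ for its norm. We first work on $\Omega=\{\|U\|\le2\}$, where the derivatives of $U$ are bounded.

*One shell.* Let $T_\delta$ be the total time spent in $\{\delta/2<|\nabla U|\le\delta\}$. We claim that for $t\ge t_0$

$$\mathbb P(\Omega,\ T_\delta>t)\le\frac C{t^2}\ln\Big(1+\frac1{\delta t^2}\Big). \tag{6}$$

We may assume $\delta\le C$, since otherwise the shell is empty. If $T_\delta>t$, then $U(A_\delta)$ has measure at least $\delta^2t/4$. Cover $\mathbb S$ by a fixed number of balls of diameter $r_0/2$. By (5), for one of these balls $B$ the set $U(A_\delta\cap B)$ contains an interval of length $c\delta^2t$, where we take $c\le1/2$. So there are $m=\lfloor ct\rfloor$ points $x_i\in A_\delta\cap B$ with

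$$U(x_{i+1})=U(x_i)+\delta^2 .$$

On the ball of radius $c_1\delta$ about $x_i$ we have $|\nabla U|\le2\delta$ and $|U-U(x_i)|\le\delta^2/3$, if $c_1$ is small. These balls are therefore disjoint. By (5) again, a ball of radius $r$ contains at most $C(1+r/\delta)$ of the $x_i$. For small $c_2$ and large $t_0$, at least half of the pairs $(x_i,x_j)$ are thus more than $2c_2\delta t$ apart.

It follows that the set

$$\big\{(x,y)\in A_{2\delta}^2:\ c_2\delta t\le \operatorname{dist}(x,y)\le r_0,\ \ |U(x)-U(y)|\le\delta^2t\big\}$$

has volume at least $ct^2\delta^{2n}$. By (3), its expected volume is at most

$$C\delta^{2n}\int_{c_2\delta t}^\infty\min\Big\{1,\frac{\delta^2t}{r^3}\Big\}\frac{dr}r\le C\delta^{2n}\ln\Big(1+\frac1{\delta t^2}\Big).$$

Markov's inequality gives (6).

*All shells.* Put $L=\lceil\log_2(2+1/(\delta t^2))\rceil$ and $\delta_j=2^jt^{-2}$. Then $\tau_\delta\le\sum_{j\ge-L}T_{\delta_j}$. Allot the time $t/(4L)$ to each $j\le0$, and the time $t_j=2^{-j/8}t/24$ to each $j\ge1$. These allotments add up to at most $t$.

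We may assume that $t/L$ is large, as the bound we seek is otherwise trivial. Non-empty shells have $2^j\le Ct^2$, so all relevant allotments exceed $t_0$. By (6), a shell exceeds its allotment with probability at most $CL^3t^{-2}$ if $j\le0$, and at most $C/(\delta_jt_j^4)\le C2^{-j/2}t^{-2}$ if $j\ge1$. Hence

$$\mathbb P(\Omega,\ \tau_\delta>t)\le CL^4t^{-2}. \tag{7}$$

*Removing $\Omega$.* The direction $\hat U=U/\|U\|$ is independent of $a=\|U\|$, and

$$\tau_\delta(U)=a^{-1}\tau_{\delta/a}(\hat U).$$

Restricting (7) to $1\le a\le2$ shows that $\tau_\delta(\hat U)$ obeys the same tail bound. Therefore

$$\mathbb P(\tau_\delta>t\mid a)\le \frac C{a^2t^2}\ln^4\Big(2+\frac1{a\delta t^2}\Big).$$

Also $\Delta_\delta e(t)\le Ca\mathbf 1_{\{\tau_\delta>t\}}$. Since $a$ has a $\chi$ distribution with at least three degrees of freedom, integration gives (4). The last assertion follows from Theorem 1. ∎

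### 3.3 Passages near saddles

Without a stopping rule, a trajectory could lose further time by passing extremely close to a saddle. The escape from such states was studied in [1]. We can show that these passages are rare when the disorder contains fluctuations on all length scales.

**Theorem 3.** *Let $N\ge2$, and suppose that, in addition to (1), $\gamma_p^2\ge p^{-a}$ for some $a$ and all large $p$. Then, for large $t$,*

$$c\,t^{-2}\le\mathbb E\Delta e(t)\le t^{-2}(\ln t)^C .$$

Any model can be brought into this class by adding $\epsilon\sum_pp^{-12}q^p$ to $\xi$, with $\epsilon>0$ arbitrarily small.

*Proof.* The lower bound is Theorem 1. For the upper bound put $\Lambda=\ln t$ and $\delta=t^{-K}$, with $K\ge20$ to be chosen.

*Step 1: a typical event.* Let $\Omega$ now be the event that the following hold.

- (a) $\|U\|_{C^3}\le\Lambda$.
- (b) At no point are both $|\nabla U|$ and the smallest singular value of $\nabla^2U$ at most $t^{-2}$.
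- (c) $|\nabla U(x(0))|>t^{-2}$.

Condition (a) fails with probability at most $\mathrm e^{-c\Lambda^2}$, and (c) with probability at most $Ct^{-2}$.

If (a) holds and (b) fails, both quantities in (b) are at most $2t^{-2}$ on a ball of radius $ct^{-2}/\Lambda$. At a given point this has probability at most $Ct^{-2(n+1)}$. This follows from Lemma 1(i), by conditioning on the traceless part of the Hessian. Markov's inequality then gives $\mathbb P(\Omega^c)\le\Lambda^Ct^{-2}$.

*Step 2: the tolerance is reached in time.* Set $X_\eta=\eta^{-n}\operatorname{vol}\{|\nabla U|\le\eta\}$. Use (3), without the condition on $U(x)-U(y)$, on finitely many balls of diameter $r_0$. This gives $\mathbb EX_\eta^2\le C\ln(2+1/\eta)$.

The trajectory contains at least $T_\eta/8$ points of the $\eta$-shell whose energies are $\eta^2$-separated. On $\Omega$, the balls of radius $c\eta/\Lambda$ about them are disjoint and lie in $\{|\nabla U|\le2\eta\}$. Thus $T_\eta\le C\Lambda^nX_{2\eta}$. Summing over $O(\Lambda)$ dyadic shells gives $\mathbb E[\tau_\delta^2;\Omega]\le\Lambda^C$, and so

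$$\mathbb P(\Omega,\ \tau_\delta>t)\le\Lambda^Ct^{-2}.$$

On $\Omega$, the inverse function theorem places a stationary point $x_c$ within distance $\delta'=2t^2\delta$ of $x(\tau_\delta)$. If $x_c$ is a minimum, $U$ is convex on that ball. The trajectory then converges to $x_c$, and $\Delta e(\tau_\delta)\le\Lambda\delta'^2\le t^{-2}$.

It remains to show that the event $\mathcal B$, on which $\Omega$ holds and $x_c$ has an unstable direction, has probability at most $t^{-2}$.

*Step 3: geometry of $\mathcal B$.* Let $\rho=t^{-3}$. On the ball of radius $3\rho$ about $x_c$, project onto the tangent space at $x_c$. The flow becomes $\dot z=Az+f(z)$, where $A$ is symmetric with eigenvalues of modulus at least $t^{-2}$, $f(0)=0$, and $\operatorname{Lip}f\le C\Lambda\rho=o(t^{-2})$. In particular $x_c$ is the only stationary point in this ball.

The Lipschitz stable manifold theorem provides an invariant graph $z^u=\varphi(z^s)$ through $0$, with $\operatorname{Lip}\varphi=o(1)$. Here $z^u$ and $z^s$ are the unstable and stable components. Comparing the motions of $z$ and of $(z^s,\varphi(z^s))$ shows that $|z^u-\varphi(z^s)|$ grows at relative rate at least $t^{-2}-2\operatorname{Lip}f>0$. Hence any point whose orbit stays in the ball until it comes within $\delta'$ of $x_c$ satisfies

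$$|z^u-\varphi(z^s)|\le2\delta'. \tag{8}$$

By (c), $x(0)$ is at distance more than $3\rho$ from $x_c$. Let $s_0$ be the last time before $\tau_\delta$ at which the distance equals $\rho$. The speed $V$ at that time lies in $[t^{-5}/2,\Lambda\rho]$. By (8) and the invariance of the graph, the unstable component of the velocity is $o(V)$.

Take a $t^{-8}$-net of $\mathbb S$. For $y$ and $v$ in the net, let $\mathcal B(y,v)$ be the part of $\mathcal B$ on which $y$ is within $t^{-8}$ of $x(s_0)$, and $v$ is within $t^{-8}$ of a unit unstable eigenvector at $x_c$. At most $t^{16N}$ such events cover $\mathcal B$.

*Step 4: a local perturbation.* Fix $y$ and $v$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$r=t^{-7},\qquad G(x)=v\cdot(x-y)\,\chi(|x-y|/r).$$

Suppose that $U$ and $U'=U+\eta G$ both belong to $\mathcal B(y,v)$, with the same initial state, and that $|\eta|\le t^{-8}$. We claim that

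$$|\eta|\le t^7\delta. \tag{9}$$

Let $x$ and $x'$ be the two trajectories, and put $s_\pm=s_0\pm10r/V$, with $s_0$ and $V$ referring to $U$. Since $\Lambda r/V=o(1)$, the velocity of $x$ is constant on $[s_-,s_+]$ up to $o(V)$. Therefore

$$U(x(s_\pm))=U(y)\mp(10+o(1))rV .$$

On the support of $G$ we have $|U-U(y)|\le2rV$. So $x$ does not meet that support before $s_-$, and $x'=x$ until then.

During $[s_-,s_+]$ we have $v\cdot(x-y)=o(r)$, and hence $\nabla G(x)=v\chi+o(1)$. Gronwall's inequality gives

$$x'(s_+)-x(s_+)=-\frac{\eta r}V\big(c_\chi v+o(1)\big),\qquad c_\chi=2\int_0^1\chi\ge1. \tag{10}$$

This displacement is $o(r)$. So $x'(s_+)$ also lies below the support of $G$ in energy, and from then on $x'$ is an orbit of $U$.

The stationary point attached to $U'$ is at distance $\rho(1+o(1))$ from $y$. It is therefore outside the support of $G$ and within $3\rho$ of $x_c$, so it equals $x_c$. The passage of $x'$ near $y$ must occur during $[s_-,s_+]$. Thus $x(s_+)$ and $x'(s_+)$ both satisfy (8). By (10) their difference points in an almost purely unstable direction. This forces $|\eta|r/V\le8\delta'$, which implies (9).

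*Step 5: averaging over the perturbation.* By the Funk–Hecke formula, the kernel $(x\cdot y)^p$ acts on spherical harmonics of degree $l\le p$, with $l\equiv p$ mod $2$, by the eigenvalue

$$\frac{\Gamma(N/2)\,p!}{2^p\,\Gamma(\frac{p-l}2+1)\,\Gamma(\frac{p+l+N}2)}.$$

For $p=l^2$ this is at least $cl^{-n}$. Our hypothesis therefore bounds the eigenvalues of the covariance of $U$ below by $c(1+l)^{-C}$. So the Cameron–Martin norm of $G$ is at most $C\|G\|_{C^m}\le t^{C_1}$, with $m$ and $C_1$ independent of $K$.

Write $U=\tilde U+\zeta G$, where $\zeta$ is Gaussian, independent of $\tilde U$, and has standard deviation at least $t^{-C_1}$. Fix $\tilde U$ and $x(0)$. By (9), the values of $\zeta$ that realise $\mathcal B(y,v)$ occupy at most $t^7\delta$ of any interval of length $t^{-8}$. Their probability is at most $t^7\delta\,(t^8+2t^{C_1})$. Summing over the net and taking $K$ large gives $\mathbb P(\mathcal B)\le t^{-2}$.

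Finally, $\Delta e\le2\Lambda$ under (a), and the failure of (a) contributes $o(t^{-2})$ by Cauchy–Schwarz. ∎

## 4 The Sherrington–Kirkpatrick model in a weak field

We return to model (2) and follow the dependence on size. All constants in this section are absolute.

**Theorem 4.** *There are $c,h_0>0$ and $N_0$ such that, for $N\ge N_0$, $0<h\le h_0N^{-1/6}$ and $t\ge\sqrt N/h$,*

$$\mathbb P\Big(\Delta e(t)\ge\frac{ch}{\sqrt N}\Big)\ge\frac{cN^{4/3}}{t^2},\qquad\text{and hence}\qquad \mathbb E\Delta e(t)\ge c^2\,\frac{hN^{5/6}}{t^2}.$$

The scale $h\sim N^{-1/6}$ is the one on which the number of stationary points becomes of order one [5]. At $h=h_0N^{-1/6}$ the bound is a constant times $N^{-2/3}(t/N^{2/3})^{-2}$, so no room is left for a $t^{-3}$ regime.

Put

$$g=\lambda_1-\lambda_2,\qquad d_k=\lambda_2-\lambda_k,\qquad D=\operatorname{diag}(d_3,\dots,d_N),\qquad \Theta=\int_0^\infty\big(\operatorname{Tr}\mathrm e^{-2sD}\big)^{1/2}ds .$$

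The next lemma is proved in App. A.

**Lemma 2.** *There are $M,c>0$ such that, for large $N$, the following holds with probability at least $1/2$ over $\lambda_2,\dots,\lambda_N$. One has $\Theta\le MN^{2/3}$, and the conditional density of $g$ is at least $cN^{4/3}g$ on $[0,N^{-2/3}]$.*

We condition on such $\lambda_2,\dots,\lambda_N$ and prove Theorem 4 in the next three subsections.

### 4.1 The two leading modes

Measure energies in units of $\sigma=h/\sqrt N$, and use the time $s=\sigma t$. In the eigenbasis, $b$ is then a standard Gaussian vector, and $x(0)$ is proportional to an independent one, $y$. Both are independent of the eigenvalues. Primes denote components $3,\dots,N$. In these units $\Theta\le\varepsilon/2$, where $\varepsilon=2Mh_0$. In particular $d_3\ge1/\varepsilon$.

Write $x=(\cos\theta,\sin\theta,v)/R$ with $R=\sqrt{1+|v|^2}$, and put $u=\theta-\pi/4$. The Lagrange multiplier drops out of the equations of motion, which become exactly

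$$\dot u=-\tfrac g2\sin2\theta+R\,(b_2\cos\theta-b_1\sin\theta), \tag{11}$$

$$\dot v=-(D+a)v+Rb',\qquad a=g\cos^2\theta+R\,(b_1\cos\theta+b_2\sin\theta). \tag{12}$$

Fix a small $\eta\le1/100$, and then take $\varepsilon$ small. With probability at least $c(\eta)$, all of the following hold:

$$\big|(b_1,b_2)-\tfrac1{\sqrt2}(-1,1)\big|\le\eta,\qquad u(0)\in[-0.4,-0.3],$$

$$\int_0^\infty|\mathrm e^{-sD}b'|\,ds\le\varepsilon,\qquad \int_0^\infty|\mathrm e^{-sD}v(0)|\,ds\le\varepsilon. \tag{13}$$

To obtain (13), require $|(y_1,y_2)|\ge1$ and apply Markov's inequality to $b'$ and $y'$. For each of them the integral has mean at most $\Theta$. We work on this event, with $1\le g\le3$.

At fixed $(\theta,g)$, a rest point of (12) satisfies

$$v=R(D+a)^{-1}b',\qquad R=(1-\phi(a))^{-1/2},\qquad \phi(a)=|(D+a)^{-1}b'|^2 .$$

By (13), $|D^{-1}b'|\le\varepsilon$. Thus $\phi=O(\varepsilon^2)$ in $C^2$ on bounded intervals. By contraction there is a unique rest point $(\bar R,\bar a,\bar v)$ with $\bar R\in[1,2]$. It satisfies $\bar R=1+O(\varepsilon^2)$ in $C^2$ as a function of $(\theta,g)$, and $|\bar v|+|\partial_\theta\bar v|=O(\varepsilon)$.

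Let $F(u,g)$ be the right side of (11) with $\bar R$ in place of $R$. Then, in $C^2$,

$$F(u,g)=\cos u-\tfrac g2\cos2u+O(\eta+\varepsilon^2).$$

On $|u|\le\frac12$ we have $-1\le\partial_gF\le-\frac14$. So $\min_{|u|\le1/2}F$ vanishes at a value $g_*=2+O(\eta+\varepsilon^2)$, which depends only on $b$ and $D$.

Suppose that

$$g\in[g_*-\mu,\ g_*),\qquad \mu=\eta/(\sigma t)^2\le\eta. \tag{14}$$

Then $F$ is $C^2$-close to $\cos u-\cos2u$, and its minimiser $u_0$ obeys $|u_0|\le0.01$. With $W=\mu+(u-u_0)^2$,

$$0<F\le3W\quad\text{for }|u|\le\tfrac12,\qquad F\ge\tfrac1{20}\quad\text{for }\tfrac14\le|u|\le\tfrac12. \tag{15}$$

### 4.2 The relaxation of the other modes

Initially $|v|$ is typically of order $\sqrt N$. We first show that it becomes small before $u$ has moved appreciably.

Put $Y(s)=\int_0^sR$. We have $|a|+|\dot u|\le CR$. Integrating Duhamel's formula for (12) and using (13) gives

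$$\int_0^s|v|\le \mathrm e^{CY(s)}\,\varepsilon\,(1+Y(s)),\qquad Y(s)\le s+\int_0^s|v| .$$

The same formula keeps $v$ finite while $Y$ is bounded. By continuity, $Y(\sqrt\varepsilon)\le2\sqrt\varepsilon$ and $\int_0^{\sqrt\varepsilon}|v|\le C\varepsilon$. So at some time before $\sqrt\varepsilon$ we have $|v|\le C\sqrt\varepsilon$, while $u$ has moved by at most $C\sqrt\varepsilon$. Take this time as the new origin. Then $-\frac12<u(0)\le u_0-\frac14$.

The deviation $w=v-\bar v(\theta)$ obeys

$$\dot w=-(D+a)w-(a-\bar a)\bar v+(R-\bar R)b'-\dot u\,\partial_\theta\bar v,$$

with $|R-\bar R|\le|w|$ and $|a-\bar a|\le2|w|$. As long as $|w|\le1$, both $a$ and $\dot u$ are bounded, and $D+a\ge D/2+10$.

For a function $f$, write $f^*(s)=\sup_{s'\le s}\mathrm e^{-10(s-s')}|f(s')|$. Duhamel's formula, (13) and $d_3\ge1/\varepsilon$ give

$$w^*\le C\sqrt\varepsilon\,\mathrm e^{-10s}+C\varepsilon\,(w^*+\dot u^*).$$

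Hence $w^*\le C\sqrt\varepsilon\,(\mathrm e^{-10s}+\dot u^*)\le C\sqrt\varepsilon$. In particular $|w|\le1$ and $R\le2$ hold for all time. Since $|\dot u-F|\le2|w|$, we obtain for small $\varepsilon$

$$|\dot u-F(u)|\le\min\Big\{\tfrac1{40},\ \tfrac1{20}\big(\mathrm e^{-10s}+\dot u^*\big)\Big\}. \tag{16}$$

### 4.3 The escape time-scale

We claim that $|\dot u|\le5W$ until $u$ leaves $[-\frac12,\frac12]$. At $s=0$, (15), (16) and $W(0)\ge1/16$ give $|\dot u|\le4W$. If the claim holds on $[0,s]$, then $|\dot W|\le10W$ there. This implies

$$\dot u^*(s)\le5W(s),\qquad \mathrm e^{-10s}\le W(s)/W(0)\le16W(s).$$

Now (15) and (16) give $|\dot u(s)|\le(3+\frac{21}{20})W(s)<5W(s)$. The claim follows by continuity.

The time needed to reach $u_0$ is therefore at least

$$\int_0^{1/4}\frac{du}{5(\mu+u^2)}\ge\frac1{10\sqrt\mu}\ge\sigma t .$$

The trajectory cannot stay in $|u|\le\frac12$ forever. An accumulation point would be stationary with $R\le2$, so it would have $v=\bar v$ and $F=0$, contrary to (15). Nor can it leave on the left, since $\dot u\ge1/40$ for $\frac14\le|u|\le\frac12$. It thus crosses $[\frac14,\frac12]$ after time $\sigma t$, and there it dissipates at least

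$$\int R^{-2}\dot u^2\,ds\ge\frac14\cdot\frac1{40}\cdot\frac14 .$$

In the original units, $\Delta e(t)\ge\sigma/640$.

In those units, (14) restricts the gap to an interval of length $\sigma\mu$ inside $[\sigma,3\sigma]\subset[0,N^{-2/3}]$. By Lemma 2 this has conditional probability at least

$$cN^{4/3}\sigma^2\mu=c\eta N^{4/3}t^{-2}.$$

This proves Theorem 4. ∎

## 5 Averages over finitely many samples

The lower bounds are visible in a finite sampling, up to the $\mathcal N^{1/2}$ scale found in [1]. Let $\overline{\Delta e}$ be the average over $\mathcal N$ independent samples.

**Corollary.** *Let $0<s<1$.*

*(i) For an anharmonic model at fixed $N$, with probability at least $1-Cs^2$,*

$$\overline{\Delta e}(t)\ge c\,t^{-2}\qquad\text{for all } t_0\le t\le s\,\mathcal N^{1/2}.$$

*(ii) Under the assumptions of Theorem 4, with probability at least $1-Cs^2$ and with absolute constants,*

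$$\overline{\Delta e}(t)\ge c\,hN^{5/6}t^{-2}\qquad\text{for all } \sqrt N/h\le t\le s\,N^{2/3}\mathcal N^{1/2}.$$

*(iii) For an anharmonic polynomial $\xi$, fixed $N$ and tolerance $\delta=1/\mathcal N$, the longest of the $\mathcal N$ halting times, divided by $\mathcal N^{1/2}$, is tight in $(0,\infty)$ as $\mathcal N\to\infty$.*

*Proof.* By Theorem 1, the number of samples with $\Delta e(t)\ge c$ is binomial with mean at least $c\mathcal Nt^{-2}$. By Chebyshev's inequality it falls below half its mean with probability at most $Ct^2/\mathcal N$. Sum this over dyadic times up to $2s\mathcal N^{1/2}$, and use the monotonicity of $\Delta e$ between them. This gives (i). The same argument with Theorem 4 gives (ii).

For (iii), take $t=a\mathcal N^{1/2}$. If $a\ge1$, Theorem 2 shows that some run lasts longer than $t$ with probability at most $Ca^{-2}$. If $a^2\le10^{-3}$ and $\mathcal N$ is large, Theorem 1 shows that no run does so with probability at most $\exp(-ca^{-2})$. ∎

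## 6 Discussion

Among the interacting models (1), the SK model without field is the only one whose averaged excess energy is $o(t^{-2})$ at fixed size. The $t^{-3}$ law therefore does not extend to $p>2$, which answers that part of the question in [3]. It does not survive a field either. At large $N$ and $h\le h_0N^{-1/6}$, it can hold at most up to times of order $\sqrt N/h$. The $\mathcal N^{1/2}$ time scale of [1] is more robust, since part (iii) of the Corollary recovers it for every anharmonic finite mixture.

Three things are not proved here.

- For finite mixtures, our upper bound needs the stopping rule. By (4), the exponent stays equal to $2$ for tolerances as small as $\exp(-t^{o(1)})$. Removing the rule requires a substitute for the local perturbation of Sec. 3.3 within polynomials of fixed degree.
- The constants in Theorems 1–3 depend on $N$ in a way we do not control. For $p\ge3$ we do not locate the crossover from the infinite size relaxation.
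- The amplitude $hN^{5/6}$ in Theorem 4 is established only as a lower bound.

## Appendix A. The first gap conditioned on the other eigenvalues

We prove Lemma 2. Put $a_k=N^{2/3}(2-\lambda_k)$. We use two known facts about the GOE.

1. The triple $(a_1,a_2,a_3)$ converges in law to a triple of almost surely distinct real variables [13].
2. The mean spectral distribution is within $C/N$ of the semicircle law in Kolmogorov distance [14]. In particular $\mathbb E\#\{k:a_k\le u\}\le C(1+u^{3/2})$ for $u\ge0$.

Apply Markov's inequality at $u=2^j$ and sum over $j\ge0$. With probability as close to one as we wish, $\#\{k:a_k\le u\}\le Cu^{7/4}$ for all $u\ge1$. Together with the first fact, this gives, with probability at least $0.9$ for large $N$,

$$a_k-a_2\ge c\,k^{4/7}\qquad\text{for all }k\ge3. \tag{17}$$

On this event

$$N^{-2/3}\Theta\le C\int_0^\infty s^{-7/8}\mathrm e^{-cs}\,ds=:M .$$

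By the joint eigenvalue density, the conditional density of $\hat g=N^{2/3}g$ is proportional to $\hat g\,\mathrm e^{\psi(\hat g)}$, where

$$\psi(\hat g)=\sum_{k\ge3}\ln\Big(1+\frac{\hat g}{a_k-a_2}\Big)-\tfrac12N^{1/3}\lambda_2\,\hat g-\tfrac14N^{-1/3}\hat g^2 .$$

We have $\psi(0)=0$, and (17) gives $-C_0\le\psi''\le0$.

By the first fact and Markov's inequality, there is $A\ge1$ such that, with probability at least $0.9$, the conditional law gives mass at least $1/2$ to $[1/A,A]$. This bounds $\psi'(0)$ on both sides.

- If $\psi'(0)\ge2C_0A$, then $\psi$ increases on $[0,2A]$, and $[0,A]$ has mass at most $1/4$.
- If $\psi'(0)\le-5A$, then by concavity $\hat g$ is stochastically dominated by a Gamma variable of shape $2$ and rate $5A$. So $[1/A,\infty)$ has mass at most $2/5$.

Both cases are excluded. Hence $|\psi|\le C$ on $[0,A]$, and the normalising integral is at most $2\int_0^A\hat g\,\mathrm e^{\psi}d\hat g\le C$. The conditional density of $\hat g$ is thus at least $c\hat g$ on $[0,1]$, on an event of probability at least $0.8$. ∎
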